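\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathptmx}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Zp}{\mathbb{Z}^{+}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rt}{\langle\rangle}

\begin{document}

\title{Coherence of iterated bets and countably additive extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a field of events, Dutch book arguments with countably many bets single out the countably additive probabilities. Stern and Kadane showed that several such arguments break down when the priced events do not form a field. Is there one that does not? We let the broker take upper limits of portfolios under a credit limit, and iterate this operation. For countably many Borel events in an analytic space, and for any events in a countable space, prices avoid sure loss in this system exactly when they extend to a countably additive probability. With no assumption on the space or the events, they avoid sure loss exactly when, given countably many countable partitions, some finitely additive extension is additive on all of them. Even on a countable space the iteration cannot be stopped at any fixed countable ordinal, and no betting system with Borel rules can take its place.
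\end{abstract}

\maketitle

\section{Betting Systems}

You post a price $P(A)$ for each event $A$ in a collection $\cC$ of subsets of $\Omega$. A broker may then make you buy or sell, at that price, tickets that pay $1$ if $A$ occurs. If you end up holding $\alpha \in \mathbb{R}$ tickets, your gain is $\alpha(I_A-P(A))$, where $I_A$ is the indicator of $A$. De Finetti \cite{deFinetti} calls your prices coherent when no finite set of such bets makes you lose whatever happens. His criterion needs no structure on $\cC$: prices are coherent exactly when some finitely additive probability agrees with them \cite{deFinetti,Heath}. Coherent prices can therefore always be extended to further events.

To reach countable additivity, Adams \cite{Adams}, Beam \cite{Beam}, and Stern and Kadane \cite{SK} let the broker choose an infinite sequence of bets, with balance $\sum_i \alpha_i(I_{A_i}-P(A_i))$, subject to some condition of convergence. In the numbering of \cite{SK}, system $1$ is de Finetti's. System $2$ asks for a convergent balance and an absolutely convergent price $\sum_i\alpha_iP(A_i)$. Systems $2A$ and $2B$ ask that $\sum_i|\alpha_i(I_{A_i}-P(A_i))|$ be finite and bounded, respectively. System $3$ asks only that price and balance converge. On a field, coherence in systems $2$, $2A$ and $2B$ amounts to countable additivity, and coherence in system $3$ is stronger. For each of these four systems, however, Stern and Kadane exhibit coherent prices with no coherent extension to the field generated by $\cC$.

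This leaves the basic question open. Is there a way of making countably many bets that detects, without the help of a field, whether your prices come from a countably additive probability? We show that the usual kind of betting system cannot do so, and that on analytic spaces with countably many priced events an iterated one can.

Throughout, $\Omega$ and $\cC$ are nonempty and $\Zp=\{1,2,\ldots\}$. We write $\cF(\cC)$ and $\sigma(\cC)$ for the generated field and $\sigma$-field. An \emph{analytic space} is a nonempty analytic subset of a Polish space, with its Borel $\sigma$-field. Countable sets and Borel subsets of $\mathbb{R}^n$, $\mathbb{R}^{\Zp}$ or $C[0,1]$ are examples. The letters $\xi$ and $\eta$ denote countable ordinals, and $\omega$ is the first infinite ordinal. Inequalities between functions are meant at every $w\in\Omega$.

A \emph{gamble} is a function $\Omega\to\mathbb{R}$. By posting $P:\cC\to\mathbb{R}$ you accept the gambles in
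\[
  G_P=\{\pm(I_A-P(A)):A\in\cC\}.
\]
We define our systems for any set of accepted gambles, bounded or not.

\begin{definition}
  \label{systems}
  Let $G$ be a set of gambles. A \emph{credit line} is a function $M(1+|g_1|+\cdots+|g_m|)$ with $M\geq 0$ and $g_1,\ldots,g_m\in G$. The following systems are specified by their sets of balances, which are functions $\Omega\to[-\infty,\infty)$.

  \textbf{System $4_0$}: $\cB_0(G)$ consists of the finite nonnegative combinations of members of $G$.

  \textbf{System $4_{\xi+1}$}: $\cB_{\xi+1}(G)$ consists of the functions $\limsup_n b_n$, where all $b_n$ belong to $\cB_\xi(G)$ and lie below one credit line.

  \textbf{System $4_\xi$, for a limit ordinal $\xi$}: $\cB_\xi(G)=\bigcup_{\eta<\xi}\cB_\eta(G)$.

  \textbf{System $4$}: $\cB(G)$ is the union of the $\cB_\xi(G)$ over all countable $\xi$.
\end{definition}

\begin{definition}
  $G$ is \emph{coherent} in one of these systems if the system contains no uniform sure loss, that is, no balance $b$ with $b\leq-\epsilon$ for some $\epsilon>0$. $P$ is coherent if $G_P$ is.
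\end{definition}

For $G=G_P$ the credit lines can be taken constant, and system $4_0$ is system $1$. In system $4_{\xi+1}$ the broker runs through a sequence of portfolios of system $4_\xi$, each replacing the previous one. None of them may pay you more than a fixed amount, and the account is settled at the limit point most favorable to you. Every portfolio thus involves only countably many bets.

For prices, system $4_1$ is of the ordinary kind: it admits the sequences of bets whose partial balances are uniformly bounded above, and settles them at the upper limit. Indeed, to pass from $b_n$ to $b_{n+1}$ the broker can make the bets of $b_{n+1}-b_n$ with stakes divided by $N$, and do so $N$ times. For large $N$, each intermediate balance is within $1/n$ of a convex combination of $b_n$ and $b_{n+1}$.

Section \ref{sec4} proves the extension theorem for system $4$. Section \ref{secGeneral} characterizes system-$4$-coherence for arbitrary $\Omega$ and $\cC$. Section \ref{secDepth} characterizes coherence in each system $4_\xi$ and shows that these notions are all different. Section \ref{secBalances} describes what the broker can hedge, for countably many Borel gambles on an analytic space. Section \ref{secAlt} shows that on a countable space every sound system with Borel rules is dominated by some $4_\xi$.

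Several of our tools come from other settings. Closing a class of payoffs under transfinitely iterated lower limits is an idea of Vovk \cite{Vovk}, who builds on a one-step version in \cite{PP} and proves a duality for lower semicontinuous claims on continuous price paths. The closest earlier theorem is Delbaen's \cite{Delbaen}: a real-valued increasing convex functional on the bounded continuous functions of a Polish space is represented by countably additive measures if it is continuous from below. Once system $4$ is defined, the bounded case of Lemma \ref{complete} can be derived from this theorem. Our proof, which also covers unbounded gambles, uses a recursion like the one in Nendel's \cite{Nendel} approach to it. The separation and category arguments in Lemmas \ref{dual} and \ref{partitions} follow Delbaen's.

For countable $\Omega$, the iteration is a form of weak$^*$ sequential closure in $\ell^\infty$, and Corollary \ref{countable} can also be obtained from the Krein--\v{S}mulian theorem. That such closures can take arbitrarily many countable steps is a classical fact about Banach spaces \cite{McGehee,Ostrovskii}. Theorem \ref{hierarchy} shows that prices of events suffice to produce this behavior. Finally, Larsson, Ramdas and Ruf \cite{LRR} describe the functions that are fair under given moment constraints by means of nets. We compare their result with ours in Section \ref{secBalances}.

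We begin with the formal properties of balances.

\begin{lemma}
  \label{basic}
  Let $G$ be a set of gambles.
  \begin{enumerate}[label=(\roman*)]
    \item Every balance lies below a credit line, and $\cB_\xi(G)$ increases with $\xi$. If $b_n\in\cB(G)$ lie below one credit line, then $\limsup_n b_n\in\cB(G)$.
    \item If $b,b'\in\cB_\xi(G)$ and $t>0$, then $tb\in\cB_\xi(G)$, and some $b''\in\cB_\xi(G)$ satisfies $b''\leq b+b'$.
    \item Let $\pi:Z\to\Omega$ be a map. Then $\{b\circ\pi:b\in\cB_\xi(G)\}\subset\cB_\xi(\{g\circ\pi:g\in G\})$, with equality if $\pi$ is onto.
    \item $\cB_\xi(G)$ is the union of the $\cB_\xi(G_0)$ over the countable $G_0\subset G$. It is unchanged if the zero gamble is added to $G$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Each part follows by induction on $\xi$. For (i), use constant sequences and the fact that a countable set of countable ordinals has a countable upper bound. For (ii), upper limits are subadditive, and a sum of two credit lines lies below a third. For (iii), composition with $\pi$ commutes with the operations of Definition \ref{systems}, and $b\circ\pi\leq V\circ\pi$ implies $b\leq V$ when $\pi$ is onto. For (iv), each step uses countably many earlier balances and one credit line.
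\end{proof}

If a balance $b$ is negative everywhere, then $\limsup_n nb$ is identically $-\infty$. In system $4$ it therefore makes no difference whether a sure loss is required to be uniform, so coherence agrees with the rationality of \cite{Adams}.

\section{Betting system 4}
\label{sec4}

Theorem \ref{main} is the countably additive counterpart of the extension theorem of \cite{deFinetti,Heath}. No closure property of $\cC$ is assumed.

\begin{theorem}
  \label{main}
  Let $\cC$ be a countable collection of Borel sets in an analytic space $\Omega$. The following are equivalent:
  \begin{enumerate}[label=(\roman*)]
    \item $P$ is system-$4$-coherent.
    \item $P$ extends to a countably additive probability on the Borel sets of $\Omega$.
    \item $P$ has a system-$4$-coherent extension to $\cF(\cC)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  If (ii) fails, Lemma \ref{complete} with $G=G_P$ and $\varphi=-1$ gives a uniform sure loss. So (i) implies (ii). Lemma \ref{sound} shows that (ii) implies (iii), and Lemma \ref{basic}(iv) shows that (iii) implies (i).
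\end{proof}

When $\Omega$ carries a $\sigma$-field for which the members of $G$ are measurable, let $\cM(G)$ be the set of countably additive probabilities $\mu$ such that every $g\in G$ is integrable and $E_\mu[g]\geq0$. Thus $\cM(G_P)$ is the set of countably additive extensions of $P$.

\begin{lemma}
  \label{sound}
  Let $G$ be a set of measurable gambles on a measurable space. Every $b\in\cB(G)$ is measurable, and $E_\mu[b]\geq0$ for all $\mu\in\cM(G)$.
\end{lemma}

\begin{proof}
  This is clear on $\cB_0(G)$. Suppose that it holds for each $b_n$, that $b_n\leq V$ for a credit line $V$, and that $b=\limsup_n b_n$. Then $b$ is measurable and $V$ is $\mu$-integrable. Fatou's lemma gives $E_\mu[V-b]\leq\liminf_n E_\mu[V-b_n]\leq E_\mu[V]$.
\end{proof}

\begin{lemma}
  \label{complete}
  Let $G$ be a countable set of Borel gambles on an analytic space $\Omega$. Let $\varphi$ be a Borel gamble such that $|\varphi|$ lies below a credit line. If no $b\in\cB(G)$ satisfies $b\leq\varphi$, then there is $\mu\in\cM(G)$ with $E_\mu[\varphi]<0$.
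\end{lemma}

\begin{proof}
  List $G\cup\{0\}$ as $g_1,g_2,\ldots$, with repetitions if necessary. The image of $\Omega$ under the Borel map $w\mapsto(w,\varphi(w),g_1(w),g_2(w),\ldots)$ is analytic, so it is a continuous image of $Z=(\Zp)^{\Zp}$ \cite[Section 14]{Kechris}. Taking the first coordinate gives a continuous surjection $\pi:Z\to\Omega$ for which $\varphi\circ\pi$ and all $g_i\circ\pi$ are continuous. The hypothesis passes to $Z$ by Lemma \ref{basic}(iii), and the conclusion passes back by taking the image measure. We may therefore assume that $\Omega=Z$ and that $\varphi$ and the $g_i$ are continuous.

  Call a gamble \emph{acceptable} if it lies above a balance. By Lemma \ref{basic}(i), a pointwise limit of acceptable gambles that lie below one credit line is acceptable. As $\varphi$ is not acceptable, there is $\delta>0$ for which $\varphi_0=\varphi+\delta$ is not acceptable. Moreover $G$ is system-$4$-coherent, since otherwise the constant $-\infty$ would be a balance.

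  \emph{Step 1: penalizing remote outcomes.} Put $V_k=1+|g_1|+\cdots+|g_k|$ and
  \[
    H_{k,n}=\{z\in Z: V_k(z)+z_1+\cdots+z_k>n\}.
  \]
  Suppose that $\varphi_{k-1}$ lies below a credit line and is not acceptable. As $n\to\infty$, the gambles $\varphi_{k-1}+kV_kI_{H_{k,n}}$ stay below one credit line and converge to $\varphi_{k-1}$. Hence one of them, say the one with $n=n_k$, is not acceptable. Call it $\varphi_k$. With $h_k=kV_kI_{H_{k,n_k}}$, we have
  \[
    \varphi_k=\varphi+\delta+h_1+\cdots+h_k .
  \]

  \emph{Step 2: approximate solutions.} We claim that for each $k$ there is a finitely supported probability $\mu_k$ such that
  \begin{equation}
    \label{approx}
    E_{\mu_k}[g_i]>-1/k \quad (i\leq k), \qquad E_{\mu_k}[\varphi_k]<1/k .
  \end{equation}
  If not, the convex hull of the range of $(g_1,\ldots,g_k,-\varphi_k)$ misses $(-1/k,\infty)^{k+1}$. Separating these convex sets gives $a_1,\ldots,a_{k+1}\geq0$, with sum $1$, such that
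  \[
    a_1g_1+\cdots+a_kg_k-a_{k+1}\varphi_k\leq-1/k .
  \]
  If $a_{k+1}>0$, then $\varphi_k$ is acceptable. If $a_{k+1}=0$, then $G$ is incoherent. Both are impossible.

  \emph{Step 3: a uniform bound.} Choose $M$ and $j\geq 2M$ with $|\varphi|\leq MV_j$. By the definition of $h_j$ we have $V_j\leq n_j+h_j/j$. Let $s_k=\sum_{i\leq k}E_{\mu_k}[h_i]$, which is finite. For $k\geq j$, \eqref{approx} gives
  \[
    s_k\leq 1+M\,E_{\mu_k}[V_j]\leq 1+Mn_j+s_k/2 .
  \]
  So $s_k\leq c$, where $c=2+2Mn_j$, and consequently
  \begin{equation}
    \label{tight}
    E_{\mu_k}\big[V_iI_{H_{i,n_i}}\big]\leq c/i \qquad\text{whenever } k\geq\max(i,j).
  \end{equation}

  \emph{Step 4: passing to the limit.} Fix $l$. For $i\geq l$ we have $1\leq V_l\leq V_i$, and $H_{i,n_i}$ contains both $\{z_l>n_i\}$ and $\{V_l>n_i\}$. For each $i$, the measures not covered by \eqref{tight} are finitely many and finitely supported. It follows that the laws of $z_l$ under the $\mu_k$ are tight, and that $V_l$ is uniformly integrable under the $\mu_k$.

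  Tightness of every coordinate makes $(\mu_k)$ tight on $Z$, so a subsequence converges weakly to a probability $\mu$. Each of $\varphi,g_1,g_2,\ldots$ is continuous and is bounded in absolute value by a multiple of some $V_l$. Each is therefore $\mu$-integrable, and its expectations converge along the subsequence \cite[Theorems 3.5 and 5.1]{Billingsley}. Since $\varphi+\delta\leq\varphi_k$, \eqref{approx} yields $E_\mu[g_i]\geq0$ for all $i$ and $E_\mu[\varphi]\leq-\delta$.
\end{proof}

On a field, iteration adds nothing, and the new systems give the same verdict as systems $2$, $2A$ and $2B$.

\begin{proposition}
  \label{field}
  Let $\cC$ be a field on any set $\Omega$. In system $4$, and in each system $4_\xi$ with $\xi\geq1$, $P$ is coherent iff it is a countably additive probability.
\end{proposition}

\begin{proof}
  A coherent $P$ is a finitely additive probability by de Finetti's theorem. If $A_n\in\cC$ decrease to $\emptyset$, then $\lim_n(I_{A_n}-P(A_n))=-\lim_nP(A_n)$ is a balance of system $4_1$. Hence $P(A_n)\to0$. The converse follows from Carath\'eodory's theorem and Lemma \ref{sound}.
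\end{proof}

Without a field the situation changes. The next prices survive every betting system in which balances converge to real numbers, including all those of \cite{SK}.

\begin{example}
  \label{blocks}
  Let $\Omega$ be the disjoint union of blocks $F_0,F_1,\ldots$, with $|F_0|=2$ and $|F_n|=2n+1$ for $n\geq1$. Fix a set $A^*$ with one point in $F_0$ and $n$ points in $F_n$ for $n\geq1$. Let $\cC$ consist of $F_0$ and of the sets that differ from $A^*$ in finitely many points and have as many points as $A^*$ in each block. Let $P=1/2$ on $\cC$. No sequence of bets has a balance that converges everywhere to a negative real number. Yet $P$ is system-$4_2$-incoherent, so it has no countably additive extension.
\end{example}

\begin{proof}
  For a gamble $X$, let $\bar X$ be obtained by averaging $X$ over each block. Let $v=I_{F_0}-1/2$. Let $u$ equal $0$ on $F_0$ and $-1/(4n+2)$ on $F_n$ for $n\geq1$. Averaging $I_A-1/2$ gives $v$ if $A=F_0$, and $u$ for every other $A\in\cC$. The span of $u$ and $v$ is closed under pointwise limits. So every real-valued limit $X$ of finite balances has $\bar X=su+tv$ for some $s$ and $t$. If $X<0$ on $F_0$, then $t<0$, and then $\bar X>0$ on $F_n$ for large $n$.

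  If $w$ and $w'$ lie in one block, then $I_{\{w\}}-I_{\{w'\}}=I_A-I_{A'}$ for suitable $A,A'\in\cC$, so this difference is a finite balance. Averaging $I_{A^*}-1/2$ over $F_0,\ldots,F_k$ only therefore gives a finite balance $x_k$. We have $|x_k|\leq1/2$ and $x_k\to u$. Thus $mu-v=\lim_k(mx_k-v)$ belongs to $\cB_1(G_P)$ for every $m\in\Zp$. These balances are at most $1/2$. As $m\to\infty$ they tend to $-1/2$ on $F_0$ and to $-\infty$ elsewhere. The last assertion now follows from Lemma \ref{sound}.
\end{proof}

\section{Arbitrary collections of events}
\label{secGeneral}

We now drop all assumptions on $\Omega$ and $\cC$. An \emph{extension} of $P$ will mean a finitely additive probability on all subsets of $\Omega$ that agrees with $P$, unless we say that it is countably additive. A \emph{partition} is a sequence $\cE=(E_n)_{n\in\Zp}$ of disjoint, possibly empty, sets with union $\Omega$. The \emph{leak} of a finitely additive probability $Q$ on $\cE$ is
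\[
  \ell(Q,\cE)=1-\sum_nQ(E_n)=\inf_n Q\Big(\bigcup_{j>n}E_j\Big).
\]
We call $Q$ \emph{additive on} $\cE$ if its leak is $0$.

\begin{theorem}
  \label{general}
  For any $(\Omega,\cC,P)$, the following are equivalent:
  \begin{enumerate}[label=(\roman*)]
    \item $P$ is system-$4$-coherent.
    \item For every countable family of partitions, some extension of $P$ is additive on each of them.
    \item Whenever $A_1,A_2,\ldots\in\cC$ and a Borel set $R\subset\{0,1\}^{\Zp}$ contains $(I_{A_i}(w))_{i\in\Zp}$ for all $w\in\Omega$, some countably additive probability on $R$ gives the $i$th coordinate mean $P(A_i)$ for all $i$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Lemma \ref{dual} computes the effect of one round of upper limits. Lemma \ref{partitions} uses it to prove that (i) and (ii) are equivalent. Lemma \ref{patterns} proves that (i) and (iii) are equivalent.
\end{proof}

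We identify the finitely additive probabilities on all subsets of $\Omega$ with their expectation functionals on the bounded gambles. They form a compact Hausdorff convex set in the weak$^*$ topology. On this set $\ell(\cdot,\cE)$ is affine and upper semicontinuous. For a closed convex subset $\cK$, define
\[
  \cK'=\bigcap_{\cE}\ \bigcap_{\epsilon>0}\ \overline{\{Q\in\cK:\ell(Q,\cE)<\epsilon\}} ,
\]
where $\cE$ ranges over all partitions. For a set $\cB$ of balances, let $D(\cB)$ be the set of bounded gambles that lie above a member of $\cB$, and let
\[
  \cK(\cB)=\{Q:E_Q[f]\geq0\text{ for all }f\in D(\cB)\}.
\]
We write $\|f\|$ for the supremum norm.

\begin{lemma}
  \label{dual}
  Let $\cB$ be $\cB(G_P)$ or some $\cB_\xi(G_P)$. Let $\cB^+$ be the set of upper limits of sequences in $\cB$ that are uniformly bounded above.
  \begin{enumerate}[label=(\roman*)]
    \item If $f$ is bounded and $E_Q[f]>0$ for all $Q\in\cK(\cB)$, then $f\in D(\cB)$. In particular, $\cK(\cB)$ is empty iff $\cB$ contains a uniform sure loss.
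    \item $\cK(\cB^+)=\cK(\cB)'$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) By Lemma \ref{basic}, $D(\cB)$ is a convex cone. It contains every nonnegative bounded gamble, so it has nonempty interior. If $f\notin D(\cB)$, the Hahn--Banach theorem gives a nonzero continuous linear functional that is nonnegative on $D(\cB)$ and nonpositive at $f$. This functional is positive, and after normalization it is $E_Q$ for some $Q\in\cK(\cB)$. For the second assertion, consider negative constants $f$.

  (ii) Let $Q_0\in\cK(\cB)'$. Let $f$ be a bounded gamble with $f\geq\limsup_nb_n$, where the $b_n\in\cB$ are uniformly bounded above. The gambles $f_n=\max(f,\sup_{j\geq n}b_j)$ belong to $D(\cB)$ and decrease to $f$. Given $\epsilon>0$, let $E_n$ be the set of $w$ for which $n$ is the first index with $f_n(w)\leq f(w)+\epsilon$. This defines a partition $\cE$, and every $Q$ satisfies
  \begin{equation}
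    \label{leak}
    \lim_nE_Q[f_n]\leq E_Q[f]+\epsilon+\|f_1-f\|\,\ell(Q,\cE).
  \end{equation}
  So $E_Q[f]\geq-\epsilon(1+\|f_1-f\|)$ for all $Q\in\cK(\cB)$ with $\ell(Q,\cE)<\epsilon$. By continuity the same holds for $Q_0$. Letting $\epsilon\to0$ shows that $Q_0\in\cK(\cB^+)$.

  Conversely, let $Q_0\notin\cK(\cB)'$. For some $\cE$ and $\epsilon$, $Q_0$ is outside the closure of the convex set $U=\{Q\in\cK(\cB):\ell(Q,\cE)<\epsilon\}$. By separation there is a bounded $f$ with $E_{Q_0}[f]<0$ and $E_Q[f]>0$ for all $Q\in U$. (If $U$ is empty, take $f=-1$.) Choose $N>\|f\|/\epsilon$ and put
  \[
    f_n=f+N\,I_{\bigcup_{j>n}E_j}.
  \]
  Then $E_Q[f_n]>0$ for every $Q\in\cK(\cB)$: on $U$ because $f_n\geq f$, and off $U$ because the leak is at least $\epsilon$. By (i) there are $b_n\in\cB$ with $b_n\leq f_n\leq\|f\|+N$. Since $\limsup_nb_n\leq f$, we get $f\in D(\cB^+)$. Hence $Q_0\notin\cK(\cB^+)$.
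\end{proof}

\begin{lemma}
  \label{partitions}
  Conditions (i) and (ii) of Theorem \ref{general} are equivalent.
\end{lemma}

\begin{proof}
  Assume (i), and let $\cK=\cK(\cB(G_P))$. By Lemma \ref{dual}(i), this compact set of extensions is nonempty. Since $\cB(G_P)^+=\cB(G_P)$, Lemma \ref{dual}(ii) gives $\cK'=\cK$. Thus $\{Q\in\cK:\ell(Q,\cE)<1/k\}$ is open and dense in $\cK$ for every $\cE$ and $k$. By Baire's theorem, countably many such sets have a common point. This is (ii).

  For the converse we prove the following by induction. For each balance $b$ there is a countable family of partitions such that every extension $Q$ that is additive on them satisfies $E_Q[\max(b,-m)]\geq0$ for all $m\in\Zp$. Together with (ii), this excludes a uniform sure loss.

  Finite balances need no partitions. Let $b=\limsup_nb_n$. Take the partitions already chosen for the $b_n$. For all $m,k\in\Zp$, add the partition in \eqref{leak} that corresponds to $f=\max(b,-m)$ and $\epsilon=1/k$. Let $Q$ be an extension that is additive on all of these. As $f_n\geq\max(b_n,-m)$, the left side of \eqref{leak} is nonnegative. So $E_Q[f]\geq-1/k$ for every $k$.
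\end{proof}

\begin{lemma}
  \label{patterns}
  Conditions (i) and (iii) of Theorem \ref{general} are equivalent.
\end{lemma}

\begin{proof}
  Given $A_1,A_2,\ldots\in\cC$, let $\pi(w)=(I_{A_i}(w))_{i\in\Zp}$. For a Borel set $R\supset\pi(\Omega)$, let $G_R$ consist of the gambles $x\mapsto\pm(x_i-P(A_i))$ on $R$. If (iii) fails, some $\cM(G_R)$ is empty. Lemma \ref{complete} gives $b\in\cB(G_R)$ with $b\leq-1$, and $b\circ\pi$ is a uniform sure loss for $P$.

  Conversely, let $b\leq-\epsilon$ be a balance for $P$. By Lemma \ref{basic}(iv), it uses only a sequence $A_1,A_2,\ldots$ of events. We claim that every balance on these events equals $c\circ\pi$ for some Borel $R\supset\pi(\Omega)$ and some $c\in\cB(G_R)$. This is clear for finite balances. Suppose that $c_n\in\cB(G_{R_n})$ and $c_n\circ\pi\leq M$ for all $n$. The set $R=\bigcap_n\{x\in R_n:c_n(x)\leq M\}$ is Borel and contains $\pi(\Omega)$. By Lemma \ref{basic}, the restrictions of the $c_n$ to $R$ and their upper limit belong to $\cB(G_R)$. This proves the claim.

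  Write $b=c\circ\pi$, and shrink $R$ to $\{c\leq-\epsilon\}$. Lemma \ref{sound} then shows that $\cM(G_R)$ is empty.
\end{proof}

\begin{corollary}
  \label{countable}
  If $\Omega$ is countable and $\cC$ is arbitrary, then $P$ is system-$4$-coherent iff it extends to a countably additive probability on all subsets of $\Omega$.
\end{corollary}

\begin{proof}
  An extension that is additive on the partition into singletons is countably additive. Apply Theorem \ref{general} and Lemma \ref{sound}.
\end{proof}

When $\Omega$ and $\cC$ are both uncountable, the obstruction to countable additivity may be invisible to any countable set of bets.

\begin{example}
  \label{uncountable}
  Let $Z=(\Zp)^{\Zp}$ and $\Omega=Z\times\{0,1\}$. Give price $0$ to $K\times\{0,1\}$ for each compact $K\subset Z$. Give price $1/2$ to $(U\times\{0\})\cup((Z\setminus U)\times\{1\})$ for each cylinder $U$, including $U=Z$. The prices of any countably many of these events agree with a countably additive probability, so $P$ is system-$4$-coherent. But $P$ has no countably additive extension to $\sigma(\cC)$.
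\end{example}

\begin{proof}
  Countably many compact sets miss some $z\in Z$, and the uniform distribution on $\{z\}\times\{0,1\}$ has the required values. Coherence follows from Lemmas \ref{basic}(iv) and \ref{sound}. On the other hand, $\sigma(\cC)$ is the Borel $\sigma$-field, and every Borel probability on a Polish space charges a compact set.
\end{proof}

\section{Betting systems $4_\xi$}
\label{secDepth}

Let $\cK_0$ be the set of extensions of $P$. Put $\cK_{\xi+1}=\cK_\xi'$, and take intersections at limit ordinals. These sets determine how much each intermediate system demands of you.

\begin{theorem}
  \label{depth}
  For any $(\Omega,\cC,P)$ and any countable $\xi$, $P$ is system-$4_\xi$-coherent iff $\cK_\xi\neq\emptyset$. In particular, $P$ is system-$4_1$-coherent iff, for every partition $\cE$ and every $\epsilon>0$, some extension has leak less than $\epsilon$ on $\cE$.
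\end{theorem}

\begin{proof}
  We have $\cK(\cB_0(G_P))=\cK_0$, and $\cK(\cdot)$ turns unions into intersections. Lemma \ref{dual}(ii) then gives $\cK(\cB_\xi(G_P))=\cK_\xi$ by induction, and Lemma \ref{dual}(i) gives the first assertion.

  Finitely many partitions have a common refinement, and refining a partition cannot decrease the leak. So if the closed sets in the definition of $\cK_0'$ are all nonempty, they have the finite intersection property. Compactness gives the second assertion.
\end{proof}

A single sequence of bets with bounded credit can thus force leaks to be small. Theorem \ref{hierarchy} shows how far this is from forcing them to vanish.

\begin{theorem}
  \label{hierarchy}
  For every countable ordinal $\xi$, there are prices on countably many events in a countable sample space that are system-$4_\xi$-coherent and system-$4_{\xi+1}$-incoherent.
\end{theorem}

\begin{proof}
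  Take the prices $P_T$ defined below, for a well-founded tree $T$ of rank $\omega\cdot\xi$. By Lemma \ref{tree}(i), $\cK_\xi$ is nonempty. By Lemma \ref{tree}(ii), a member of $\cK_{\xi+1}$ would give the root probability $0$, whereas its price is $1/2$. So $\cK_{\xi+1}$ is empty, and Theorem \ref{depth} applies.
\end{proof}

Let $S$ be the set of finite sequences of positive integers, with root the empty sequence $\rt$. Write $|s|$ for the length of $s$ and $s|k$ for its initial segment of length $k$. A \emph{tree} is a nonempty $T\subset S$ closed under initial segments. It is \emph{well-founded} if it has no infinite branch. In that case each $s\in T$ has a rank
\[
  r(s)=\sup\{r(t)+1: t\in T \text{ extends } s,\ |t|=|s|+1\},
\]
and the rank of $T$ is $r(\rt)$. Every countable ordinal is the rank of some tree \cite[Section 2.E]{Kechris}. Induction on the integer $k\geq0$ gives
\begin{equation}
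  \label{rank}
  r(s)\geq\eta+k \iff \text{some } t\in T \text{ extending } s \text{ has } |t|=|s|+k \text{ and } r(t)\geq\eta .
\end{equation}

Take $\Omega=S$. Let $L_k=\{s:|s|=k\}$, let $D_s$ be the set of sequences that properly extend $s$, and let $A_s=(L_{|s|}\setminus\{s\})\cup D_s$. For a tree $T$, set
\[
  P_T(L_k)=2^{-k-1}\quad(k\geq0),\qquad P_T(A_s)=2^{-|s|-1}\quad(s\in S),\qquad P_T(\{s\})=0\quad(s\notin T).
\]
A finitely additive probability $Q$ extends $P_T$ exactly when
\begin{equation}
  \label{flow}
  Q(L_k)=2^{-k-1}\quad(k\geq0),\qquad Q(\{s\})=Q(D_s)\quad(s\in S),\qquad Q(\{s\})=0\quad(s\notin T).
\end{equation}

\begin{lemma}
  \label{tree}
  Let $T$ be a well-founded tree, let $s\in T$, and let the sets $\cK_\xi$ be those of $P_T$.
  \begin{enumerate}[label=(\roman*)]
    \item If $r(s)\geq\omega\cdot\xi$, then some $Q\in\cK_\xi$ has $Q(\{s|k\})=2^{-k-1}$ for all $k\leq|s|$.
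    \item If $r(s)<\omega\cdot\xi$, then $Q(\{s\})=0$ for all $Q\in\cK_\xi$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Both parts are proved by induction on $\xi$, for all $s\in T$ at once.

  (i) Say that $Q$ \emph{follows} $s$ if it has the stated values. This is a closed condition, so the limit step follows from compactness.

  For $\xi=0$, let $z_n$ be the infinite sequence consisting of $s$ and then $n,n,\ldots$. Let $\mu_n$ put mass $2^{-k-1}$ on $z_n|k$ for each $k\geq0$. Each $\mu_n$ follows $s$ and satisfies the first two conditions of \eqref{flow}. If $t\notin T$, then $t$ is not an initial segment of $s$, so $\mu_n(\{t\})>0$ for at most one $n$. Any cluster point of $(\mu_n)$ therefore lies in $\cK_0$ and follows $s$.

  For the successor step, let $r(s)\geq\omega\cdot\xi+\omega$. By \eqref{rank}, for each $n$ there is $t_n\in T$ extending $s$ with $|t_n|\geq n$ and $r(t_n)\geq\omega\cdot\xi$. Choose $Q_n\in\cK_\xi$ following $t_n$. Since $Q_n$ gives mass at least $1-2^{-n-1}$ to a finite set, its leak on any partition is at most $2^{-n-1}$. Any cluster point of $(Q_n)$ therefore lies in $\cK_\xi'$ and follows $s$.

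  (ii) The case $\xi=0$ is empty. If $\xi$ is a limit, then $r(s)<\omega\cdot\eta$ for some $\eta<\xi$. For the successor step, let $r(s)<\omega\cdot\xi+\omega$, and choose an integer $m\geq0$ with $r(s)\leq\omega\cdot\xi+m$. Consider $Q\in\cK_\xi$ with leak less than $\epsilon$ on the partition into singletons. For every $E\subset S$,
  \begin{equation}
    \label{atoms}
    Q(E)\leq1-\sum_{t\notin E}Q(\{t\})\leq\epsilon+\sum_{t\in E}Q(\{t\}).
  \end{equation}
  Let $N_j$ be the set of sequences of length $|s|+j$ that extend $s$, and let $a_j=\sum_{t\in N_j}Q(\{t\})$. If $j>m$, then by \eqref{rank} each $t\in N_j$ is outside $T$ or has rank less than $\omega\cdot\xi$. So $a_j=0$, by \eqref{flow} and the induction hypothesis. For each $j$, the sets $D_t$ with $t\in N_j$ are disjoint, and \eqref{flow} and \eqref{atoms} give
  \[
    a_j=\sum_{t\in N_j}Q(D_t)\leq Q\Big(\bigcup_{t\in N_j}D_t\Big)\leq\epsilon+\sum_{i>j}a_i .
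  \]
  Downward induction gives $a_j\leq2^{m-j}\epsilon$ for $j\leq m$. In particular, $Q(\{s\})\leq2^m\epsilon$. This inequality passes to the closure, so every member of $\cK_\xi'$ satisfies it for every $\epsilon>0$.
\end{proof}

Placing all these examples side by side shows that analyticity cannot be dropped from Theorem \ref{main}.

\begin{example}
  \label{coanalytic}
  Let $W\subset\{0,1\}^S$ be the set of well-founded trees, and let $\mathcal{U}$ be a countable field generating its Borel sets. The space $\Omega=W\times S$ is coanalytic. For $k\geq0$, $s\in S$ and $U\in\mathcal{U}$, give the events
  \[
    W\times L_k,\qquad (U\times A_s)\cup((W\setminus U)\times L_{|s|}),\qquad \{T\in W:s\notin T\}\times\{s\}
  \]
  the prices $2^{-k-1}$, $2^{-|s|-1}$ and $0$, respectively. Then $P$ is system-$4$-coherent and has no countably additive extension to $\sigma(\cC)$.
\end{example}

\begin{proof}
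  The section at $T$ of each event is either empty, with price $0$, or an event that has the same price under $P_T$. In particular, $P$ is well defined. A balance belongs to some $\cB_\xi(G_P)$. By Lemma \ref{basic}, its section at $T$ belongs to $\cB_\xi(G_{P_T})$. If $T$ has rank $\omega\cdot\xi$, this section is not a uniform sure loss. So $P$ is coherent.

  Subtracting the second event from $W\times L_{|s|}$ gives $U\times\{s\}$, so $\sigma(\cC)$ is the Borel $\sigma$-field. Suppose that $\nu$ is a countably additive extension, and let $\nu_T$ be the conditional distribution of the second coordinate given the first. The prices force $\nu(U\times\{s\})=\nu(U\times D_s)$ for all $U$ and $s$. Hence, for almost every $T$, $\nu_T$ is concentrated on $T$ and $\nu_T(\{s\})=\nu_T(D_s)$ for all $s$. Since $\nu(W\times L_0)=1/2$, one such $T$ has $\nu_T(\{\rt\})>0$. By countable additivity, every sequence of positive $\nu_T$-mass is properly extended by another. This produces an infinite branch of $T$, which is impossible.
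\end{proof}

\section{The Space of Balances}
\label{secBalances}

De Finetti's theorem also identifies the bounds that your prices impose on quantities you have not priced. System $4$ does the same for countably additive probabilities, and the priced quantities may be unbounded.

\begin{theorem}
  \label{balances}
  Let $G$ be a countable set of Borel gambles on an analytic space.
  \begin{enumerate}[label=(\roman*)]
    \item $G$ is system-$4$-coherent iff $\cM(G)\neq\emptyset$.
    \item Let $X:\Omega\to[-\infty,\infty)$ be Borel and lie below a credit line. Some $b\in\cB(G)$ satisfies $b\leq X$ iff $E_\mu[X]\geq0$ for all $\mu\in\cM(G)$.
    \item Let $f:\Omega\to[0,\infty]$ be Borel and let $c\in\mathbb{R}$. Some $b\in\cB(G)$ satisfies $f\leq c-b$ iff $E_\mu[f]\leq c$ for all $\mu\in\cM(G)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  In (ii), necessity follows from Lemma \ref{sound}. For sufficiency, Lemma \ref{complete} gives balances $b_n\leq\max(X,-n)$. They lie below the credit line that bounds $X$, so $\limsup_nb_n$ is a balance, and it is at most $X$. Parts (i) and (iii) are the cases $X=-1$ and $X=c-f$.
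\end{proof}

The broker's gain is $-b$. For coherent prices as in Theorem \ref{main} and a Borel event $A$, part (iii) says that $\sup_{\mu\in\cM(G_P)}\mu(A)$ is the least capital with which the broker can cover a ticket on $A$ at every outcome. Part (i) is a solvability criterion for countable moment problems. Borel functions $f_1,f_2,\ldots$ on an analytic space are integrable with means $m_1,m_2,\ldots$ under some probability iff $\{\pm(f_i-m_i):i\in\Zp\}$ is system-$4$-coherent. No continuity, compactness or growth condition is involved.

With $c=1$, the functions in (iii) are the e-variables of the hypothesis $\cM(G)$. Theorem 2.2 of \cite{LRR} describes them for arbitrary constraints on an arbitrary measurable space, which is a wider setting than ours. That description uses a closure under nets, and inequalities that hold outside $\cM(G)$-negligible sets. It therefore refers to $\cM(G)$ itself, and it is vacuous when $\cM(G)$ is empty \cite[Remark 2.3]{LRR}. Under our assumptions, Theorem \ref{balances} builds the hedge from $G$ alone by operations on sequences, makes it valid at every outcome, and detects whether $\cM(G)$ is empty.

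\section{Alternatives to betting system 4}
\label{secAlt}

Could some other rule for admitting and summing a sequence of bets avoid the iteration? We show that no Borel rule can, even for $\Omega=\Zp$.

A \emph{price list} is a point $y=(A_i^y,p_i^y)_{i\in\Zp}$ of the Polish space $\mathcal{L}=(\{0,1\}^{\Zp}\times[0,1])^{\Zp}$, where events are identified with their indicators. Its gambles are $\pm(I_{A_i^y}-p_i^y)$. It is \emph{extendible} if some countably additive probability on $\Zp$ gives each $A_i^y$ the value $p_i^y$.

\begin{definition}
  A \emph{Borel betting system} consists of a Polish space $\Pi$ of portfolios and a Borel set $\Gamma\subset\mathcal{L}\times\Pi$. We read $(y,x)\in\Gamma$ as saying that $x$ is allowed against $y$ and inflicts a sure loss. The system \emph{rejects} $y$ if such an $x$ exists. It is \emph{sound} if it rejects no extendible list.
\end{definition}

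The five systems of \cite{SK} and system $4_1$ are Borel. In each, a portfolio is a sequence of stakes and indices, and the conditions on it quantify only over countable sets. The same is true if one uses any other Borel condition of convergence or any Borel method of summation.

\begin{theorem}
  \label{nogo}
  For every sound Borel betting system there is a countable $\xi$ such that every list it rejects is system-$4_\xi$-incoherent. Consequently, no Borel betting system rejects exactly the lists that are not extendible.
\end{theorem}

\begin{proof}
  The set $Y$ of rejected lists is a projection of $\Gamma$, so it is analytic. We may assume that it is nonempty. Let $\mathcal{U}$ be a countable field generating the Borel sets of $Y$. On the analytic space $Y\times\Zp$, let $G$ consist of the Borel gambles
  \[
    (y,w)\mapsto\pm I_U(y)\big(I_{A_i^y}(w)-p_i^y\big),\qquad U\in\mathcal{U},\ i\in\Zp .
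  \]
  Suppose that $\nu\in\cM(G)$. Let $\nu_1$ be its marginal on $Y$, and let $\nu_y$ be the conditional distribution of $w$ given $y$. Then
  \[
    \int_U\big(\nu_y(A_i^y)-p_i^y\big)\,\nu_1(dy)=0
  \]
  for all $U$ and $i$. So $\nu_1$-almost every $y\in Y$ is extendible, contrary to soundness.

  Thus $\cM(G)$ is empty, and Lemma \ref{complete} gives a countable $\xi$ and $b\in\cB_\xi(G)$ with $b\leq-1$. By Lemma \ref{basic}, for each $y\in Y$ the section $b(y,\cdot)$ is a balance of system $4_\xi$ for the list $y$. This proves the first assertion.

  Identify $S$ with $\Zp$. Theorem \ref{hierarchy} and Lemma \ref{sound} give a list that is system-$4_\xi$-coherent and not extendible. The system does not reject it.
\end{proof}

One might instead keep the iteration and insist that each sequence in Definition \ref{systems} converge pointwise in $[-\infty,\infty)$. On a countable $\Omega$ this leaves coherence unchanged. A diagonal argument gives a convergent subsequence at each step, and passing to it can only lower the balance. On a Polish space, upper limits are needed.

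\begin{example}
  \label{limits}
  Let $\Omega$ be the disjoint union of $\Zp$ and $\{0,1,2\}^{\Zp}$. For $n\in\Zp$ and $j\in\{1,2\}$, give price $2/3$ to
  \[
    A_{n,j}=\{k\in\Zp:k\geq n\}\cup\{z:z_n=j\}.
  \]
  Then $P$ is system-$4_1$-incoherent. If only sequences that converge pointwise in $[-\infty,\infty)$ are admitted in Definition \ref{systems}, then $P$ is coherent at every stage.
\end{example}

\begin{proof}
  The finite balances $I_{A_{n,1}}+I_{A_{n,2}}-4/3$ are at most $2/3$, and their upper limit is at most $-1/3$.

  For an absolutely summable array $a$, let $b_a=\sum_{n,j}a_{n,j}(I_{A_{n,j}}-2/3)$ and $\tau(a)=\sum_{n,j}a_{n,j}$. Write $\mathbf{0}$ for the zero sequence. For $E\subset\Zp$, let $z_{E,j}$ be the sequence equal to $j$ on $E$ and to $0$ elsewhere. Then
  \begin{equation}
    \label{schur}
    b_a(\mathbf{0})=-\tfrac23\tau(a),\qquad \lim_{k\to\infty}b_a(k)=\tfrac13\tau(a),\qquad b_a(z_{E,j})-b_a(\mathbf{0})=\sum_{n\in E}a_{n,j}.
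  \end{equation}
  The first two identities show that no $b_a$ is a uniform sure loss. It remains to show that the set of all $b_a$ is closed under the admitted limits.

  Suppose that the balances $b_{a^m}\leq M$ converge pointwise. The first two identities in \eqref{schur} bound $|\tau(a^m)|$, and the third then bounds the sum of the positive entries of $a^m$. So $(a^m)$ is bounded in $\ell^1$ and the limit is finite. By the third identity, $\sum_{n\in E}a^m_{n,j}$ converges for all $E$ and $j$. Thus $(a^m)$ is weakly Cauchy in $\ell^1$. By Schur's theorem \cite[Chapter VII]{Diestel} it converges in norm to some $a$, and the limit of the balances is $b_a$.
\end{proof}

\section{Conclusions}

Stern and Kadane asked whether countably many bets stand to countable additivity as finitely many bets stand to finite additivity, and whether a field is needed. For countably many Borel events in an analytic space, Theorem \ref{main} shows that the analogy holds in system $4$, with no field. Table \ref{tabCoherence} collects the characterizations. Its first row is due to \cite{deFinetti,Heath}.

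\begin{table}[ht]
  \centering
  \begin{tabular}{|c|p{4.3cm}|p{5.6cm}|}
    \hline
    System & Assumptions & Coherence is equivalent to \\
    \hline
    $4_0$ & none & a finitely additive extension \\[0.25em]
    $4_1$ & none & extensions with arbitrarily small leak on any given partition \\[0.25em]
    $4_\xi$ & none & $\cK_\xi\neq\emptyset$ \\[0.25em]
    $4$ & none & an extension additive on any given countable family of partitions \\[0.25em]
    $4$ & countably many Borel events in an analytic space; or $\Omega$ countable; or $\cC$ a field & a countably additive extension \\
    \hline
  \end{tabular}
  \caption{What coherence requires.}
  \label{tabCoherence}
\end{table}

Table \ref{tabSharp} lists changes to the system, or to the hypotheses, under which coherence no longer implies a countably additive extension.

\begin{table}[ht]
  \centering
  \begin{tabular}{|l|l|}
    \hline
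    Change & Shown to fail in \\
    \hline
    one series of bets with a real-valued sum & Example \ref{blocks} \\[0.25em]
    iteration stopped at a fixed countable ordinal & Theorem \ref{hierarchy} \\[0.25em]
    any sound Borel betting system & Theorem \ref{nogo} \\[0.25em]
    limits in place of upper limits & Example \ref{limits} \\[0.25em]
    uncountably many Borel events & Example \ref{uncountable} \\[0.25em]
    a coanalytic sample space & Example \ref{coanalytic} \\
    \hline
  \end{tabular}
  \caption{Limits of the extension theorem.}
  \label{tabSharp}
\end{table}

These results do not say that you ought to accept the bets of system $4$. They say what accepting them commits you to. On a field, one sequence of bets already enforces countable additivity. On a general collection, even a countable collection in a countable space, the broker must be allowed to iterate through all the countable ordinals. We do not know a description of all the measurable spaces on which Theorem \ref{main} holds for every countable collection of events.

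\end{document}
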